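# Heterogeneous Treatment Effects Without the Assignment Matrix: Optimal Entrywise Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank methods for panel experiments estimate how each unit responds to a treatment, and recent work does so without knowing the propensities. These methods still need to know which cells were treated. We show that this information can be dropped too, and we determine the cost. We observe one noisy outcome for each of $n$ units at each of $m$ times. The treatment indicators are hidden, their probabilities are unknown and vary from cell to cell, and the noise has constant size and an unknown distribution. The analyst needs only a guess of each indicator that beats a coin flip; knowing that treatment is the less likely action suffices. Suppose the mean potential outcomes are low-rank and incoherent, and the size of the effect varies across cells. We give a polynomial-time estimator that recovers *every* unit–time effect with error
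$$\widetilde O\big(\min\{N^{-1/6},\ N^{-1/2}\Delta^{-2}\}\big),\qquad N=\min\{n,m\},$$
where $\Delta$ is a lower quantile of the effect sizes. This rate is minimax optimal up to logarithms for every $\Delta$. For constant $\Delta$, it is the rate available when the assignments are observed.

## 1 Introduction

A panel experiment randomizes the same units many times in order to learn which units respond to a treatment, and on which occasions. Mehrotra, Tran, Vu and Zampetakis [MTVZ26] make two demands of an estimator for such data. Its guarantee should hold for every unit, and it should not use the treatment probabilities, which often go unrecorded. Their estimator needs only the outcomes and the assignment matrix $D$.

Often $D$ is unrecorded as well. In a mobile-health trial like HeartSteps [KSS+19], the server may know that a suggestion was sent but not whether it was read. The chance of reading it depends on the participant and the hour. A participant who does not respond to suggestions then resembles one who responds strongly but seldom reads them, although the two call for different interventions.

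**Signal–Noise Model.** Let $A(0),A(1)\in\mathbb R^{n\times m}$ be the mean potential outcomes. The target is $M=A(1)-A(0)$, together with its unit-level averages $\mathrm{Avg}_i(S)=|S|^{-1}\sum_{j\in S}M_{ij}$. We observe
$$Y_{ij}=A_{ij}(D_{ij})+E_{ij},\qquad D_{ij}\sim\mathrm{Ber}(p_{ij}).$$
We do not know $D$, the $p_{ij}$, or the law of the noise.

**Limitations of prior guarantees.**

- Causal matrix completion [ABD+21, DTT+22, ADSS23, MTVZ26] begins by splitting the outcomes according to $D$. An unreliable record of $D$ creates a bias of the same order as $M$. With cell-dependent error rates, the means of the two parts need not even be low-rank.
- Without $D$, the problem is a noisy form of mixture matrix completion. Pimentel-Alarcón [Pim18] proves identifiability for generic noiseless matrices. Chen, Ma, Poor and Chen [CMPC21] give an algorithm for Gaussian linear measurements instead of entries. Their algorithms sort observations into components, which cannot be done reliably when the noise is as large as the effect.

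To our knowledge, no consistent estimator was known in our model.

> **Question.** Can every unit's treatment effects be recovered without knowing who was treated when? If so, at what rate?

### 1.1 Our contributions

We show that they can, and we find the optimal rate.

**Informal Assumption 1.1.**

- **(Signal)** $A(0)$ and $A(1)$ are bounded, low-rank and incoherent.
- **(Overlap)** The $p_{ij}$ are bounded away from $0$ and $1$.
- **(Noise)** The noise is i.i.d., mean-zero and sub-Gaussian, with an unknown law.
- **(Heterogeneity)** The effect sizes $|M_{ij}|$ are not all nearly equal.
- **(Orientation)** We have guesses $Z_{ij}$ with $\Pr(Z_{ij}=D_{ij})\ge\frac12+\Omega(1)$.

Orientation tells us which action to call "treatment." The guesses may be an unreliable log, or simply a constant. Let $\Delta\in[0,1]$ be such that in each row and column, all but a small constant fraction of the effects have size at least $\Delta$. The value $\Delta=0$ is always allowed.

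**Theorem 1.2 (Main guarantee, informal).** *Under Informal Assumption 1.1, a polynomial-time algorithm that does not know $\Delta$ achieves, with high probability,*
$$\max_{i,j}|\widehat M_{ij}-M_{ij}|\le\widetilde O(\psi(\Delta)),\qquad \psi(\Delta):=\min\{N^{-1/6},\,N^{-1/2}\Delta^{-2}\}.$$
*For every $\Delta$, every estimator has worst-case error $\Omega(\psi(\Delta))$.*

**Corollary 1.3 (Outcomes alone, informal).** *If all $p_{ij}\in[0.1,0.4]$, $\Delta=\Omega(1)$ and $m\ge n$, then $Y$ alone determines every $M_{ij}$, and hence every $\mathrm{Avg}_i(S)$, to within $\widetilde O(n^{-1/2})$.*

This is the rate that [MTVZ26] obtain in row-wise $\ell_2$ norm when $D$ is observed and each unit's propensity is constant in time. Our bound is entrywise, has no term for non-uniformity of the design, and needs no condition on singular values. In exchange, we assume overlap at every cell, a common noise law, and heterogeneity. None of these can simply be dropped (Appendix A.1).

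**Technical Novelty (also see Section 4).** There are two main ingredients. First, heterogeneity determines seven moments of the noise at the rate $N^{-1/2}$. This holds although there is one unknown propensity per observation and $M$ itself may be estimable only at the rate $N^{-1/6}$. Second, we give an iteration that halves the entrywise error until it reaches the information-theoretic limit. Its loss is rescaled at each cell by the current estimate of the effect size, so null and large effects are handled together.

### 1.2 Additional Related Works

For mixtures of regressions with *observed* covariates, non-parallel components are known to identify an unknown error law [HY12, KL18]. Our heterogeneity condition is the analogue of theirs, but here the covariates are latent. Misclassified treatments have been studied with instruments [Mah06, Lew07] and with moment restrictions [CHL08], again conditionally on observed covariates.

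The exponent $1/6$ is the worst-case exponent for a scalar two-component mixture [HK18, WY20]. We borrow projection onto the moment space and the moment-matching lower bound from Wu and Yang [WY20]. Linearizing a two-component model through $(y-a_0)(y-a_1)$ follows Chen, Yi and Caramanis [CYC14]. Pairing spectral bounds with the $\gamma_2$ norm follows [HSS14].

## 2 Preliminaries

**Notation.** Put $N=\min\{n,m\}$, $L=\log(n+m)$ and $\delta=L^6N^{-1/2}$. For a matrix $B$, $\operatorname{avg}B$ is the mean of its entries, $\|B\|_\infty=\max|B_{ij}|$, and $[B]_r$ is its best rank-$r$ approximation. The operations $B\circ B'$, $B^2$, $\sqrt B$, $|B|$ and $B_+$ are entrywise. **The norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ (nuclear) are all divided by $\sqrt{nm}$.** The norm $\gamma_2(B)$ is the minimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over factorizations $B_{ij}=\langle u_i,v_j\rangle$. For a vector, $\operatorname{rms}$ denotes the root mean square of its entries. The constants $c,C$ depend only on $K,r,\mu,q,\kappa$ in Assumption 3.1.

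**Effect sizes.** For a small constant $\alpha>0$, let $\Delta(B)$ be the largest $t\in[0,1]$ such that at most an $\alpha$ fraction of each row and each column has $|B_{ij}|<t$. Then $|\Delta(B)-\Delta(B')|\le\|B-B'\|_\infty$.

**Moments and deconvolution.** A *functional* is a linear form on polynomials of degree at most $7$. Measures are functionals, and $\mathrm{ev}_x$ denotes evaluation at $x$. The convolution $(\xi*\xi')(f)$ applies $\xi$ in $x$ and $\xi'$ in $x'$ to $f(x+x')$. It multiplies the generating functions $\sum_{\ell\le7}\xi(x^\ell)y^\ell/\ell!$ modulo $y^8$. So every $\xi$ with $\xi(1)=1$ has a convolution inverse.

Let $\eta$ be the noise law. It lies in a fixed box $\mathcal B$ of functionals with $\eta'(1)=1$, $\eta'(x)=0$ and $|\eta'(x^\ell)|\le C$. Let $\nu_{ij}$ be the law of $(x,z)=(A_{ij}(D_{ij}),Z_{ij})$. For an array $f=(f_{ij}(x,z))$ of polynomials in $x$, $\nu(f)$ denotes the matrix $(\nu_{ij}(f_{ij}))$. Convolutions act on $x$ only.

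**Batches.** A *batch* contains each previously unused cell independently with probability $\pi=\alpha/(4\lceil\log_2N\rceil+2)$. Given a batch with indicators $\chi_{ij}$ and a candidate $\eta'\in\mathcal B$, define
$$\widehat\nu_{ij}(f)=\pi^{-1}\chi_{ij}\,\big(\mathrm{ev}_{Y_{ij}}*\eta'^{-1}\big)\big(f(\cdot,Z_{ij})\big).$$
At an unused cell, its mean given the earlier batches is $(\nu_{ij}*\tau)(f)$, where $\tau=\eta*\eta'^{-1}$.

## 3 Our Main Results

**Assumption 3.1 (Regularity conditions).** Fix constants $K,\mu\ge1$, $r\in\mathbb N$ and $q,\kappa>0$. The pairs $(D_{ij},Z_{ij})\in\{0,1\}^2$ are independent across cells, and we observe $(Y,Z)$.

1. **(Low rank and boundedness)** $\operatorname{rank}A(a)\le r$ and $\|A(a)\|_\infty\le K$ for $a\in\{0,1\}$.
2. **(Overlap)** $q\le p_{ij}\le1-q$.
3. **(Noise)** The $E_{ij}$ are i.i.d., independent of $(D,Z)$, and satisfy $\mathbb Ee^{tE_{ij}}\le e^{K^2t^2/2}$ for all $t$.
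4. **(Heterogeneity)** $\operatorname{avg}M^2-(\operatorname{avg}|M|)^2\ge\kappa^2$.
5. **(Incoherence)** The projections $\Pi,\Pi'$ onto the column and row spaces of each $A(a)$ satisfy $\|\Pi e_i\|_2\le\mu/\sqrt n$ and $\|\Pi'e_j\|_2\le\mu/\sqrt m$.
6. **(Orientation)** $\Pr(Z_{ij}=D_{ij})\ge\frac12+\kappa$.

The estimator uses two small constants. We choose $\beta$ first, and then $\alpha\ll\beta^4$.

> **Algorithm 1 (Calibrate and refine).**
> 1. From a first batch, estimate the noise moments by (B.1).
> 2. From the same batch, compute a coarse estimate by (C.1) and (C.2).
> 3. Set $\widetilde A(0)=\widetilde A(1)=0$ and $\rho=K$. Write $\widetilde M=\widetilde A(1)-\widetilde A(0)$ and $\widetilde\Delta=\Delta(\widetilde M)$ throughout.
> 4. While $\rho(\rho+\widetilde\Delta)^2>L^2\delta$:
>    - If $\rho>\alpha\widetilde\Delta$, let $\bar A$ be the coarse estimate. Otherwise compute $\bar A$ from a new batch by (D.1).
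>    - Using $\bar A$ and a new batch, refit every row and every column with the loss (D.2).
>    - Merge the two fits by Lemma D.3 to get the new $\widetilde A$, and halve $\rho$.
> 5. Let $\widehat A(a)$ be $\widetilde A(a)$ clipped to $[-K,K]$. Return $\widehat M=\widehat A(1)-\widehat A(0)$.

If a program is infeasible, the algorithm returns zero.

**Running time of Algorithm 1.** It solves polynomially many semidefinite programs, for which inverse-polynomial accuracy suffices. In each of $O(\log N)$ rounds it also compares $(C/\beta^2)^{2r}$ candidates per row and column. For fixed constants, the time is polynomial in $n,m$ with an absolute exponent. We do not claim that it is practical.

**Theorem 3.2 (Upper bound on error).** *Under Assumption 3.1, with probability at least $1-1/(n+m)$,*
$$\max_{a\in\{0,1\}}\|\widehat A(a)-A(a)\|_\infty\le CL^{10}\,\psi(\Delta(M)).$$
*The same order of error holds for $\widehat M$, and for all $\mathrm{Avg}_i(S)$ simultaneously.*

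Without orientation or incoherence, we can still recover the sizes of the effects on average.

**Theorem 3.3 (Effect sizes).** *Under conditions 1–4 alone, one can compute from $Y$ in polynomial time a nonnegative matrix $G$ such that $\|\sqrt G-|M|\|_{\rm F}\le CL^4N^{-1/6}$ with probability at least $1-1/(n+m)$.*

Both results are optimal up to logarithms.

**Theorem 3.4 (Lower bound).** *Let $K\ge4$, $\mu\ge\sqrt2$, $q\le1/4$, $\kappa\le1/6$, $N\ge2$ and $\Delta\in[0,1]$. For every estimator $\widehat M$, there is an instance satisfying Assumption 3.1 with $\Delta(M)\ge\Delta$ on which*
$$\mathbb E\operatorname{avg}|\widehat M-M|\ge c\,\psi(\Delta).$$
*This holds even if the ranks are one, $M$ is positive, and the noise is known to be standard Gaussian.*

**Special Case I (No log).** If $q\le p_{ij}\le\frac12-\kappa$, then $Z\equiv0$ satisfies condition 6. The algorithm then sees only $Y$, which gives Corollary 1.3.

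**Special Case II (Effects of both signs).** Constant $\Delta$ does not require the effects to avoid zero. Suppose $M_{ij}=\langle u_i,v_j\rangle$ for independent uniform unit vectors in a fixed dimension $d\ge2$, and $N\gg L$. By Hoeffding's inequality, condition 4 (for small $\kappa$) and $\Delta(M)\ge c$ hold with high probability. Under the remaining conditions, the error is $\widetilde O(N^{-1/2})$.

## 4 Technical Overview

We may assume that $n+m$ exceeds a large constant and $N\ge L^{20}$. Otherwise the upper bounds are trivial, since the outputs are bounded. Algorithm 1 then has at most $\lceil\log_2N\rceil$ rounds, so each cell is used with probability at most $\alpha/2$. With high probability, at most an $\alpha$ fraction of each row and column is ever used. We work on this event and on the $O((n+m)^4)$ concentration events supplied by Lemma A.1. Their total failure probability is below $1/(n+m)$.

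**Our approach.** The moments of $\nu_{ij}$ depend on $p_{ij}$ and need not be low-rank, so we work with the support of $\nu_{ij}$. Put $H=(A(0)+A(1))/2$ and $P=A(0)\circ A(1)$. Whatever the propensities are, the polynomial
$$Q_{ij}(x)=(x-A_{ij}(0))(x-A_{ij}(1))=x^2-2H_{ij}x+P_{ij}$$
vanishes on that support. Its coefficients are low-rank, and it belongs to the convex set
$$\mathcal Q=\{x^2-2H'x+P':\ \gamma_2(H')\le K\sqrt r,\ \gamma_2(P')\le K^2r\}.$$

**Step 1 (Learning the noise).** We search for noise moments under which the deconvolved data appear to lie on the roots of some $Q'\in\mathcal Q$. A wrong noise law can pass this test for one effect size, but not for two different sizes.

**Proposition 4.1.** *Line 1 finds $\widehat\eta\in\mathcal B$ and probability measures $\nu'_{ij}$ on $[-K,K]$ such that, for $1\le\ell\le7$,*
$$|(\eta*\widehat\eta^{-1})(x^\ell)|\le C\delta\qquad\text{and}\qquad\|(\nu'-\nu)(x^\ell)\|_{\rm op}\le C\delta.$$

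**Step 2 (A coarse estimate).** Minimizing $\operatorname{avg}\nu'(Q'^2)$ is a convex problem. Where the effect is zero, however, it leaves one root of $Q'$ undetermined. A small penalty controls that root, and balancing its bias against the noise produces the cube root.

**Proposition 4.2.** *The coarse estimate has Frobenius error at most $C(L\delta)^{1/3}$ for each $A(a)$.*

**Step 3 (Halving the entrywise error).** Suppose the current entrywise error is at most $\rho$. We weight the quartic loss at each cell by $\rho^2/(|\widetilde M_{ij}|+\rho)^2$. A row that is wrong by order $\rho$ then has excess loss of order $\rho^4$, whatever its effect sizes are. The statistical error in this loss is of order $\delta\rho^3/(\rho+\widetilde\Delta)^2$. Comparing the two gives the stopping rule.

**Proposition 4.3.** *If $\max_a\|\widetilde A(a)-A(a)\|_\infty\le\rho\le K$ and $\rho(\rho+\widetilde\Delta)^2>L^2\delta$, then one round reduces the entrywise error to at most $\rho/2$.*

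*Proof of Theorem 3.2.* By induction, the entrywise error is always at most $\rho$. Hence $\Delta(M)\le\widetilde\Delta+2\rho$. At termination,
$$\rho(\rho+\Delta(M))^2\le9\rho(\rho+\widetilde\Delta)^2\le9L^8N^{-1/2},$$
so $\rho\le9L^8\psi(\Delta(M))$. ∎

Appendices B, C and D prove the three propositions. Appendix C also proves Theorem 3.3, and Appendix E proves Theorem 3.4.

## 5 Conclusion

In a low-rank panel, heterogeneous effects can be recovered without the assignments, the propensities, or the noise law. When near-null effects are rare, this costs only logarithmic factors. Otherwise the optimal rate degrades continuously to $N^{-1/6}$.

Several questions remain. The constant in Proposition 4.1 comes from compactness and is not explicit, although the algorithm does not use it. Logs more informative than condition 6 requires may allow faster rates. We also leave open unit-specific noise laws, adaptive assignments, and more than two actions.

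## A Additional Discussion and Preliminaries

### A.1 Remarks on Assumption 3.1

**Necessity.** Take $p_{ij}=1/4$, $M\equiv g$ and $A(0)\equiv-g/4$, with noise $g'(\mathrm{Ber}(1/4)-1/4)$. The law of $Y$ is symmetric in $g$ and $g'$, so a *homogeneous* effect is not identified. If the noise law could depend on the column, the same exchange could be made in each column, even with heterogeneous effects. Without orientation, the two actions can be swapped. Without overlap, a column might never be treated.

**Approximate low rank.** The proofs use the data only through Lemma A.1. Perturbing $A(a)$ by $O(N^{-1/2})$ in each entry changes the means there by $O(N^{-1/2})$. The upper bounds therefore survive such perturbations.

### A.2 Some Classical Results

We use the following facts, stated in our normalization [LMSS07, LSS08]:

- $\|B\|_{\rm op}\le\|B\|_{\rm F}\le\|B\|_\infty\le\gamma_2(B)\le\sqrt{\operatorname{rank}B}\,\|B\|_\infty$, and $\|B\|_*\le\gamma_2(B)$.
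- $|\operatorname{avg}(B\circ B')|\le\|B\|_{\rm op}\|B'\|_*$.
- $\|B\circ B'\|\le\gamma_2(B)\|B'\|$ for the operator, nuclear and $\gamma_2$ norms.

If $\operatorname{rank}B\le k$, decomposability of the nuclear norm [NW11] gives
$$\|B'\|_*+\|B\|_*-\|B+B'\|_*\le2\sqrt{2k}\,\|B'\|_{\rm F}.\tag{A.1}$$

**Lemma A.1.** *Condition on the earlier batches. Fix $\eta'\in\mathcal B$ and polynomials $f_{ij}$ of degree at most $7$ that have coefficients bounded by $1$ and vanish on used cells. With probability at least $1-(n+m)^{-10}$, the matrix $\widehat\nu(f)-(\nu*\tau)(f)$ has operator norm at most $\delta$, and all its row and column averages are at most $\delta$ in absolute value.*

*Proof.* The unused cells remain independent with their original laws. Except with probability $(n+m)^{-11}$, all of them have $|E_{ij}|\le C\sqrt L$. Truncating at this level changes the means by at most $1/(n+m)$ and bounds the entries by $C\pi^{-1}L^{7/2}$. The scalar and matrix Hoeffding inequalities [Tro12] then bound all the stated quantities by $C\pi^{-1}L^4N^{-1/2}\le\delta$. ∎

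Given Proposition 4.1, the conclusion holds for $\widehat\nu(f)-\nu(f)$ with $\eta'=\widehat\eta$ and bound $C\delta$. For fixed $f$ on the first batch, this uses a union bound over the grid below. Appendices C and D use the lemma in this form.

## B Learning the Noise (Proof of Proposition 4.1)

Take a grid of mesh $\delta$ in $\mathcal B$. It has $O(N^3)$ points. For each grid point $\eta'$, solve in turn
$$s_1=\min_{\nu'}\max_{\ell\le7}\|(\nu'-\widehat\nu)(x^\ell)\|_{\rm op},\qquad s_2=\min_{Q'\in\mathcal Q}\operatorname{avg}\nu'(Q'^2).\tag{B.1}$$
The first minimum is over arrays of probability measures on $[-K,K]$, represented by their moments. The second uses the minimizer of the first. Return the grid point $\widehat\eta$ with the least $s_1+s_2$, together with its $\nu'$.

The analysis rests on an algebraic fact.

**Lemma B.1 (Two effect sizes suffice).** *For $k=1,2$, let $Q_k,Q_k'$ be real monic quadratics. Suppose $Q_k$ has real roots at distance $g_k$, where $0\le g_1<g_2$. Let $\xi_k$ be a probability measure whose support is exactly the roots of $Q_k$, and let $\xi_k'$ be a probability measure on the real roots of $Q_k'$. Let $\tau,\sigma$ be functionals with $\tau(1)=1$ and $\tau(x)=\sigma(1)=\sigma(x)=0$. Suppose that for both $k$:*

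1. *$\xi_k'=\xi_k*\tau$ as functionals;*
2. *$\xi_k*\sigma$ vanishes on the multiples of $Q_kQ_k'$ of degree at most $7$.*

*Then $\sigma=0$.*

*Proof.* For each $k$, translate so that the roots of $Q_k$ are $0$ and $g_k$.

**Step 1: $\tau=\mathrm{ev}_0$.** The measures $\xi_1*\xi_2'$ and $\xi_1'*\xi_2$ have the same moments through order $7$. Each has at most four atoms, so they are equal.

Let $g_k'$ be the diameter of the support of $\xi_k'$. A translate of $\{0,g,g',g+g'\}$ with $g,g'\ge0$ determines the multiset $\{g,g'\}$. Hence $\{g_1,g_2'\}=\{g_1',g_2\}$, which forces $g_k'=g_k$.

In the common measure, compare the mass of the leftmost atom with the mass at distance $g_2$ from it. This ratio shows that $\xi_2'$ and $\xi_2$ have the same weights. They also have the same mean, so they are equal. Thus $\tau=\mathrm{ev}_0$ and $\xi_1'=\xi_1$.

It follows that $Q_2Q_2'=x^2(x-g_2)^2$. Moreover, $F:=Q_1Q_1'$ equals $x^2(x-g_1)^2$ if $g_1>0$, and equals $x^3(x-b)$ for some real $b$ if $g_1=0$.

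**Step 2: $\sigma=0$.** Let $\phi_k(y)=\int e^{xy}\,d\xi_k(x)$, and let $\Sigma$ be the generating function of $\sigma$. By Hermite interpolation, $\xi_k*\sigma$ is a combination of evaluations and derivatives at the roots of $Q_kQ_k'$, of orders below the multiplicities. Therefore
$$\phi_k\Sigma\equiv\zeta_k\pmod{y^8},\qquad\text{where }(Q_kQ_k')(\partial_y)\,\zeta_k=0.$$
Write $\phi_2=(1-p)+pe^{g_2y}$ and $\zeta_2=u+ve^{g_2y}$, with $u,v$ affine in $y$. The function $\zeta_1\phi_2-\zeta_2\phi_1$ vanishes to order $8$ at zero. It is also annihilated by the eighth-order operator $F(\partial_y)F(\partial_y-g_2)$. So it is identically zero.

If $g_1>0$, compare the terms with exponents $0$ and $g_1$ to get $(1-p)\zeta_1=u\phi_1$. If $g_1=0$, a term $e^{by}$ with $b\ne0$ in $\zeta_1$ would give $\zeta_1\phi_2=\zeta_2$ an exponent outside $[0,g_2]$. So $\zeta_1$ is a polynomial, and again $(1-p)\zeta_1=u\phi_1$.

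In both cases $\Sigma=u/(1-p)$ is affine. Since $\sigma(1)=\sigma(x)=0$, it is zero. ∎

**Lemma B.2 (Linear stability).** *Assume conditions 1, 2 and 4. Let $\tau=\eta*\eta'^{-1}$ with $\eta,\eta'\in\mathcal B$. Suppose probability measures $\nu'_{ij}$ on $[-K,K]$ and $Q'\in\mathcal Q$ satisfy*
$$\max_{\ell\le7}\|(\nu'-\nu*\tau)(x^\ell)\|_{\rm op}\le\epsilon,\qquad\operatorname{avg}\nu'(Q'^2)\le\epsilon.$$
*Then $t:=\max_{1\le\ell\le7}|\tau(x^\ell)|\le C\epsilon$, with $C$ independent of $n$ and $m$.*

*Proof.* Here $\nu_{ij}$ denotes the law of $x$ alone. Let $\theta,\theta'\in\mathbb R^2$ be the coefficients of $Q,Q'$ at a cell. Any fixed polynomial in $(\theta,\theta')$ defines a matrix of bounded $\gamma_2$ norm, and hence of bounded nuclear norm. So every fixed polynomial $f(x,\theta,\theta')$ of degree at most $7$ in $x$ satisfies
$$|\operatorname{avg}(\nu'-\nu*\tau)(f)|\le C_f\,\epsilon.\tag{B.2}$$

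Suppose the lemma fails. Then there is a sequence of instances with $t>0$ and $\epsilon/t\to0$. As $t$ is bounded, $\epsilon\to0$. By compactness, we may pass to a subsequence along which:

- $\tau\to\tau^*$ and $(\tau-\mathrm{ev}_0)/t\to\sigma$, where $\sigma\ne0$ and $\sigma(1)=\sigma(x)=0$;
- the law of $(\theta,\theta',\nu_{ij},\nu'_{ij})$ at a uniformly random cell converges weakly.

Under the limit law, let $\xi,\xi'$ be the conditional means of the last two coordinates given $(\theta,\theta')$. For given $\theta$, overlap restricts the weights to a closed interval, so it survives both the limit and the averaging. Thus the support of $\xi$ is exactly the roots of $Q$. Also $\xi'(Q'^2)=0$, so $\xi'$ lies on the real roots of $Q'$.

Apply (B.2) to $f=W(\theta,\theta')x^\ell$ for every polynomial $W$. Polynomials are dense in the continuous functions on the compact parameter set, so
$$\xi'=\xi*\tau^*\quad\text{almost surely}.$$

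Next, (B.2) with $f=Q^2$ gives $\operatorname{avg}\nu'(Q^2)\le C(t+\epsilon)$. Take $f=WQQ'x^\ell$ with $\ell\le3$. Then $\nu(f)=0$, and Cauchy–Schwarz gives
$$|\operatorname{avg}\nu'(f)|\le C_f\sqrt{\epsilon(t+\epsilon)}=o(t).$$
By (B.2), $\operatorname{avg}\big(\nu*(\tau-\mathrm{ev}_0)\big)(f)=o(t)$. Dividing by $t$ and taking the limit yields
$$(\xi*\sigma)(QQ'x^\ell)=0\quad\text{almost surely, for }\ell\le3.$$

The distance between the roots of $Q$ is continuous in $\theta$, so its limiting variance is at least $\kappa^2$. We can therefore choose two values of $(\theta,\theta')$ with different distances at which all the almost-sure statements hold. Lemma B.1 gives $\sigma=0$, a contradiction. ∎

*Proof of Proposition 4.1.* At the grid point nearest to $\eta$, we have $\tau=\mathrm{ev}_0+O(\delta)$. By Lemma A.1, the choice $\nu'=\nu$ shows that $s_1\le C\delta$. The minimizing $\nu'$ therefore has moment matrices within $C\delta$ of those of $\nu$ in operator norm. Hence $s_2\le\operatorname{avg}\nu'(Q^2)\le C\delta$.

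The selected point thus has $s_1+s_2\le C\delta$. By Lemma A.1 again, it satisfies the hypotheses of Lemma B.2 with $\epsilon=C\delta$. This proves the first claim. The second follows by the triangle inequality. ∎

## C The Coarse Estimate (Proofs of Theorem 3.3 and Proposition 4.2)

Put $\epsilon_0=(L\delta)^{1/3}\le1$.

### C.1 Midpoints and effect sizes

Let $\widehat Q=x^2-2\widehat Hx+\widehat P$ solve the convex program
$$\min_{Q'\in\mathcal Q}\ \operatorname{avg}\nu'\big(Q'^2+\epsilon_0^2(x-H')^2\big)+\epsilon_0^3\big(\|H'\|_*+\|P'\|_*\big).\tag{C.1}$$
Write $e=\widehat H-H$ and $h=\widehat P-P-2H\circ e$, so that $\widehat Q-Q=h-2e(x-H)$. The difference between the integrands at $\widehat Q$ and at $Q$ is
$$f=(\widehat Q-Q)(\widehat Q+Q)+\epsilon_0^2\,e\,(\widehat H+H-2x).$$
Each coefficient of $f$ is a sum of entrywise products of $e$ or $\widehat P-P$ with matrices of bounded $\gamma_2$ norm. Proposition 4.1 therefore gives
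$$|\operatorname{avg}(\nu'-\nu)(f)|\le C\delta\,(\|e\|_*+\|\widehat P-P\|_*).$$
We have $C\delta\le\epsilon_0^3$, $\operatorname{rank}H\le2r$ and $\operatorname{rank}P\le r^2$. So optimality and (A.1) imply
$$\operatorname{avg}\nu(f)\le C\epsilon_0^3(\|e\|_{\rm F}+\|h\|_{\rm F}).$$

At the two atoms $H\pm M/2$, the polynomial $\widehat Q$ takes the values $h\mp eM$. Thus, at each cell,
$$\nu(f)\ge2q(h^2+e^2M^2)+\epsilon_0^2(e^2-|eM|)\ge2qh^2+\epsilon_0^2e^2-\frac{\epsilon_0^4}{8q}.$$
The last two displays give $\|e\|_{\rm F}\le C\epsilon_0$ and $\|h\|_{\rm F}\le C\epsilon_0^2$.

Set $G=4(\widehat H^2-\widehat P)_+$. Since $\widehat H^2-\widehat P=M^2/4+e^2-h$, we get
$$\|\sqrt G-|M|\|_{\rm F}^2\le\operatorname{avg}|G-M^2|\le C\epsilon_0^2.$$
Only conditions 1–4 have been used, and for this part one may take $\pi=1$. This proves Theorem 3.3. ∎

### C.2 Signs

On the first batch, put $R=\widehat\nu((2z-1)x)-\widehat H\circ\widehat\nu(2z-1)$. Let $\bar M$ solve
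$$\min_{\gamma_2(B)\le2K\sqrt r}\ \operatorname{avg}\big[-R\circ B+\tfrac14(B^2-G)_+\big].\tag{C.2}$$
Let $\Gamma_{ij}=\Pr(Z_{ij}=D_{ij})-\frac12\in[\kappa,\frac12]$. Then $\nu((2z-1)(x-H))=\Gamma\circ M$. Since $\gamma_2(\widehat H)\le C$, Lemma A.1 gives
$$R=\Gamma\circ M-e\circ\nu(2z-1)+\Xi,\qquad\|\Xi\|_{\rm op}\le C\delta.$$

The identity $2M(M-B)=(B-M)^2-(B^2-M^2)$ shows that, at each cell,
$$\Gamma M(M-B)+\tfrac14(B^2-M^2)_+\ge\tfrac\kappa2(B-M)^2.$$
Comparing $\bar M$ with the feasible point $M$ in (C.2) now gives
$$\tfrac\kappa2\|\bar M-M\|_{\rm F}^2\le\|e\|_{\rm F}\|\bar M-M\|_{\rm F}+\tfrac12\operatorname{avg}|G-M^2|+C\delta.$$
Hence $\|\bar M-M\|_{\rm F}\le C\epsilon_0$. The coarse estimates of $A(1)$ and $A(0)$ are $\widehat H\pm\bar M/2$, and Proposition 4.2 follows. ∎

## D Halving the Error (Proof of Proposition 4.3)

Call a cell *active* for a batch if no earlier batch used it and $|\widetilde M_{ij}|\ge\widetilde\Delta$. At most a $2\alpha$ fraction of any row or column is inactive. In this section, $c$ and $C$ do not depend on $\alpha$ or $\beta$.

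### D.1 A more accurate estimate on average

When $\rho\le\alpha\widetilde\Delta$, we compute $\bar A(a)$ as follows. Let $W_{ij}(x)=(x-\widetilde A_{ij}(1-a))/\widetilde M_{ij}$ on active cells, and $W_{ij}=0$ elsewhere. Its square acts as an approximate indicator of action $a$. Solve
$$\min_B\ \|\widehat\nu(W^2x)-B\circ\widehat\nu(W^2)\|_{\rm op}\tag{D.1}$$
subject to
$$\gamma_2(B)\le K\sqrt r,\qquad\|B-\widetilde A(a)\|_\infty\le\rho,\qquad\|B-[\widetilde A(a)]_r\|_*\le2\sqrt{2r}\,\rho.$$

**Lemma D.1.** *In every round, $\|\bar A(a)-A(a)\|_{\rm F}\le\beta^2\rho$.*

*Proof.* If $\rho>\alpha\widetilde\Delta$, the loop condition gives $L\delta\le4\rho^3/(\alpha^2L)$. Proposition 4.2 then proves the claim, since $L$ is large.

Suppose $\rho\le\alpha\widetilde\Delta$. The matrix $A(a)$ is feasible, because $A(a)-[\widetilde A(a)]_r$ has rank at most $2r$ and Frobenius norm at most $2\rho$.

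On active cells, $|W(A(a))|\ge1/2$ and $|W(A(1-a))|\le\rho/|\widetilde M|$. Every feasible $B$ also has $|A(1-a)-B|\le2|\widetilde M|$ there. Put $w_{ij}=\Pr(D_{ij}=a)\,W_{ij}(A_{ij}(a))^2$. Then $w_{ij}\ge q/4$ on active cells, and
$$\big\|\nu(W^2(x-B))-w\circ(A(a)-B)\big\|_\infty\le2\rho^2/\widetilde\Delta\le2\alpha\rho.$$

The coefficients of $W^2$ and $W^2x$ are at most $C/\widetilde\Delta^2$. By Lemma A.1 and the bound on $\gamma_2(B)$, replacing $\widehat\nu$ by $\nu$ in (D.1) costs at most $C\delta/\widetilde\Delta^2\le C\rho/L^2$, uniformly over feasible $B$.

Comparing with $B=A(a)$, we see that $\Psi=A(a)-\bar A(a)$ satisfies $\|w\circ\Psi\|_{\rm op}\le C(\alpha+L^{-2})\rho$. The constraints give $\|\Psi\|_*\le C\rho$ and $\|\Psi\|_\infty\le2\rho$. Therefore
$$\|\Psi\|_{\rm F}^2\le\tfrac4q\|w\circ\Psi\|_{\rm op}\|\Psi\|_*+8\alpha\rho^2\le C(\alpha+L^{-2})\rho^2\le\beta^4\rho^2.\qquad∎$$

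### D.2 A loss for one cell

Fix a cell and drop its indices. Let $b^\star=(A(0),A(1))$. For a candidate pair $b=(b_0,b_1)$, define
$$\Lambda_b(x,z)=\omega\big[(x-b_0)^2(x-b_1)^2+\beta\rho^2J_b(x,z)\big],\tag{D.2}$$
where
$$\omega=\frac{\rho^2}{(|\widetilde M|+\rho)^2},\qquad J_b(x,z)=(x-b_0)^2+(x-b_1)^2+(x-b_z)^2.$$
The quartic term puts a root near each atom. The first two terms of $J_b$ penalize an unused root, and the last penalizes swapped labels.

**Lemma D.2.** *If $d:=\|b-b^\star\|_\infty\le2\rho$, then*
$$c\beta\rho^2d^2-C\beta^{4/3}\rho^4\le\nu(\Lambda_b-\Lambda_{b^\star})\le C\rho^3d.$$

*Proof.* Since $|\widetilde M-M|\le2\rho$, the weight $\omega$ is within a factor $9$ of $\rho^2/(|M|+\rho)^2$. Write $Q_b=(x-b_0)(x-b_1)$. At either atom, $|Q_b|\le d(|M|+d)$. Also,
$$\omega\,|\nu(J_b-J_{b^\star})|\le3\omega d(2|M|+d)\le C\rho d.\tag{D.3}$$
These two facts give the upper bound.

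For the lower bound, assign each of $b_0^\star,b_1^\star$ to a nearest one of $b_0,b_1$. Let $s\le d$ be the larger of the two distances. The atom attaining $s$ is at distance at least $s$ from both roots. It is at distance at least $|M|-s$ from the root assigned to the other atom. At this atom, $|Q_b|\ge s\max\{s,|M|-s\}\ge s(s+|M|)/3$. Since $s\le2\rho$, overlap gives
$$\omega\,\nu(Q_b^2)\ge cs^4.\tag{D.4}$$

We claim that
$$\omega\,\nu(J_b-J_{b^\star})\ge cd^2-C\rho s.\tag{D.5}$$

- **Each atom is assigned to its own root.** Then $d=s$, and (D.5) follows from (D.3) and $d^2\le2\rho s$.
- **Both atoms are assigned to the same root.** Then $|M|\le2s$, so $c\le\omega\le1$. We have $\nu(J_b)\ge qd^2$ and $\nu(J_{b^\star})\le2M^2\le16\rho s$.
- **The assignment is swapped.** Then $|M|\le d+s\le4\rho$, so again $c\le\omega\le1$. Also $d\le|M|+s$. For $b'=(b_1^\star,b_0^\star)$,
$$\nu(J_{b'}-J_{b^\star})=M^2\big(\Pr(Z=D)-\Pr(Z\ne D)\big)\ge2\kappa M^2\ge\kappa d^2-2\kappa s^2.$$
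Finally, $|\nu(J_b-J_{b'})|\le3s(2|M|+s)\le C\rho s$.

This proves (D.5). With (D.4), it bounds the excess loss below by $c\beta\rho^2d^2+cs^4-C\beta\rho^3s$. Minimizing over $s\ge0$ finishes the proof. ∎

### D.3 From rows and columns to entries

**Lemma D.3 (Merging).** *Let $B$ be incoherent as in condition 5. Suppose each row of $B^{\rm R}-B$ and each column of $B^{\rm C}-B$ has rms at most $\epsilon$. Let $w_j$ minimize $\operatorname{rms}(B^{\rm R}w-B^{\rm C}_{\cdot j})$ over $\|w\|_2\le\mu/\sqrt m$. Then the matrix with columns $B^{\rm R}w_j$ is within $5\mu^2\epsilon$ of $B$ in every entry.*

*Proof.* Every feasible $w$ has $\|(B^{\rm R}-B)w\|_\infty\le\mu\epsilon$. The vector $w=\Pi'e_j$ is feasible and satisfies $Bw=B_{\cdot j}$, so the minimum is at most $(\mu+1)\epsilon$. Hence $\operatorname{rms}(Bw_j-B_{\cdot j})\le2(\mu+1)\epsilon\le4\mu\epsilon$.

The vector $Bw_j-B_{\cdot j}$ lies in the column space of $B$. By incoherence, its entries are at most $4\mu^2\epsilon$ in absolute value. Replacing $Bw_j$ by $B^{\rm R}w_j$ adds at most $\mu\epsilon$. ∎

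### D.4 Proof of Proposition 4.3

**Step 1: Candidates.** Fix a row $i$, and let $\mathcal V_a$ be the row space of $[\bar A(a)]_r$. Lemma D.1 gives $\|[\bar A(a)]_r-A(a)\|_{\rm F}\le2\beta^2\rho$. Since $A_i(a)=(\Pi e_i)^\top A(a)$, incoherence shows that $A_i(a)$ is within rms distance $2\mu\beta^2\rho$ of $\mathcal V_a$.

In $\mathcal V_a$, consider the rms ball of radius $\rho$ around the projection of $\widetilde A_i(a)$. It contains the projection of $A_i(a)$. Take a $\beta^2\rho$-net of this ball, and clip entry $j$ of each net point to $[\widetilde A_{ij}(a)-\rho,\widetilde A_{ij}(a)+\rho]$. Clipping cannot increase the distance to $A_{ij}(a)$.

A *candidate* is a pair of such vectors, one for each action. Let $d_j$ be the larger of its two errors at time $j$. Every candidate has $d_j\le2\rho$ for all $j$, and some candidate has $m^{-1}\sum_jd_j\le C\beta^2\rho$. The candidates are fixed before the next batch is drawn.

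**Step 2: Selection.** Choose the candidate minimizing the sum of $\widehat\nu_{ij}(\Lambda_b)$ over the active cells of row $i$. On those cells, the coefficients of $\Lambda_b-\Lambda_{b^\star}$ are at most $C\omega\rho\le C\rho^3/(\rho+\widetilde\Delta)^2$. By Lemma A.1 and the loop condition, every candidate satisfies
$$\Big|\frac1m\sum_{j\text{ active}}(\widehat\nu_{ij}-\nu_{ij})(\Lambda_b-\Lambda_{b^\star})\Big|\le\frac{C\delta\rho^3}{(\rho+\widetilde\Delta)^2}\le\frac{C\rho^4}{L^2}.$$
Apply the lower bound of Lemma D.2 to the chosen candidate and the upper bound to the accurate one. For the chosen candidate, this gives
$$c\beta\rho^2\cdot\frac1m\sum_{j\text{ active}}d_j^2\le C\rho^4\big(\beta^{4/3}+\beta^2+L^{-2}\big).$$
Inactive cells add at most $8\alpha\rho^2$ to $m^{-1}\sum_jd_j^2$. So every row of each $A(a)$ is estimated with rms error at most $C\beta^{1/6}\rho$.

**Step 3: Merging.** The transposed procedure gives the same bound for every column. By Lemma D.3, the merged estimate has entrywise error at most $5\mu^2C\beta^{1/6}\rho$. This is at most $\rho/2$ once $\beta$ is small enough. ∎

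## E The Lower Bound (Proof of Theorem 3.4)

By transposition, assume $n\le m$. Let the noise be standard Gaussian and $Z\equiv0$. For $p\in[1/4,1/3]$, say that column $j$ has *type* $(s,p)$ if, for all $i$,
$$p_{ij}=p,\qquad A_{ij}(1)=s\sqrt{(1-p)/p},\qquad A_{ij}(0)=-s\sqrt{p/(1-p)}.$$
In such a column, $A_{ij}(D_{ij})$ has mean $0$ and variance $s^2$, and $M_{ij}=s/\sqrt{p(1-p)}\ge2s$.

Put $s=\max\{\Delta,n^{-1/6}\}\le1$ and $u=c_0n^{-1/2}s^{-3}\le c_0$, for a small absolute constant $c_0\le1/12$. Give the first $\lceil m/2\rceil$ columns type $(2,1/4)$. Give each remaining column type $(s,1/4)$ or $(s,1/4+u)$, independently and uniformly.

**The instances are admissible.** Both signal matrices have identical rows and entries bounded by $4$. Each attains its largest absolute value on at least half the columns, so $\mu=\sqrt2$ suffices. Each of the two groups contains at least a third of the columns, and their effects differ by more than $2$. This gives condition 4. Finally, $\Pr(Z=D)\ge2/3$ and $\Delta(M)\ge\Delta$.

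**The two types are hard to distinguish.** Let $m_\ell,m_\ell'$ be the moments of $X=A_{ij}(D_{ij})$ under the two random types. They agree for $\ell\le2$. Differentiating in $p$ gives $|m_\ell-m_\ell'|\le u(Cs)^\ell$ for $\ell\ge3$.

Relative to the standard Gaussian, an outcome has density
$$\mathbb E\,e^{Xy-X^2/2}=\sum_{\ell\ge0}m_\ell\,\mathrm{He}_\ell(y)/\ell!,$$
where $\mathrm{He}_\ell$ are the Hermite polynomials. By Jensen's inequality, this density is at least $e^{-s^2/2}$. Orthogonality of the $\mathrm{He}_\ell$ then bounds the $\chi^2$-divergence between the two outcome laws by
$$e^{1/2}\sum_{\ell\ge3}\frac{(m_\ell-m_\ell')^2}{\ell!}\le Cu^2s^6=\frac{Cc_0^2}{n}.$$
For small $c_0$, the two laws of a whole column are therefore within total variation $1/2$.

**Conclusion.** The other columns carry no information about a given column's type, so every test for that type errs with probability at least $1/4$. The two possible values of $M_{ij}$ differ by at least $su$. Hence every estimator has $\mathbb E|\widehat M_{ij}-M_{ij}|\ge su/8$ at each cell of the random columns. Averaging over cells, some instance has
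$$\mathbb E\operatorname{avg}|\widehat M-M|\ge\frac{su}{24}=\frac{c_0}{24}\,n^{-1/2}s^{-2}=\frac{c_0}{24}\,\psi(\Delta).\qquad∎$$
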